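\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\intD}{\,\mathrm{d}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fm}{\mathbf{m}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\fg}{\mathbf{g}}
\newcommand{\fF}{\mathbf{F}}
\newcommand{\fG}{\mathbf{G}}
\newcommand{\fM}{\mathbf{M}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
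\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dfc}{def}

\title{Realizable moment closures of order three and higher are discontinuous and unstable in multi-dimensional radiation transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment closures for radiation transport are often required to be realizable, that is, to compute the flux from a non-negative distribution with the prescribed moments. Their error analysis often assumes that this flux is Lipschitz continuous. We show that, beyond low orders and slab geometry, these two requirements are incompatible. For the spherical harmonic moments up to order $N$, a realizable closure that is continuous up to the boundary of the realizable set exists if and only if $N\le2$ or the geometry is a slab. In two and three dimensions with $N\ge3$, no continuous surrogate, neural or regularized, approximates the entropy-based M$_N$ flux uniformly up to the boundary. In the same range, if a conservative method keeps the moments realizable and the lower-order equations exact, its solutions cannot depend uniformly continuously on the initial data. Continuity therefore requires regularization, and we determine its price. In two and three dimensions with $N\ge4$, the least Lipschitz constant of a closure that misses realizability by at most $\delta$ is of exact order $1/\delta$. The flux of the minimizer of the partially regularized entropy problem attains this bound up to a factor $\sqrt{\log(1/\delta)}$.
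\end{abstract}

\noindent\textbf{Keywords:} Kinetic Theory $\cdot$ Moment Methods $\cdot$ Realizability $\cdot$ Entropy Closure $\cdot$ Regularization

\section{Introduction}
The transport of photons and neutrons is described by kinetic equations for a non-negative density on position--velocity space~\cite{LM}. This space is too large to be resolved in most simulations, so the velocity dependence is compressed into a few unknowns. A reduced model of this kind is expected to keep the density non-negative. It is also expected to be stable, since every implementation perturbs it.

Discrete ordinates methods keep positivity, but they single out finitely many directions and produce ray effects. Moment methods evolve the integrals of the density against all polynomials of degree at most $N$, and they need a closure for the moments of degree $N+1$. The linear P$_N$ closure is stable in $L^2$, but it can produce negative particle densities~\cite{MHB,GH}. Nonlinear closures have been designed to remove this defect. A closure is called realizable if it is computed from a non-negative distribution that has the given moments. Examples are the entropy-based M$_N$ closure~\cite{Levermore}, Kershaw closures~\cite{Kershaw,Schneider} and quadrature-based closures; see~\cite{Pichard} for a survey.

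The M$_N$ closure is hyperbolic and dissipates entropy, but its defining optimization problem degenerates at the boundary of the realizable set~\cite{AHT}. This has led to regularized versions~\cite{AFH,AFG} and to convex neural network surrogates~\cite{PLH,SXFH}. Schotth\"ofer, Laiu, Frank and Hauck~\cite{SLFH} combine the two ideas into a two-stage approximation of M$_N$. They point out that unregularized surrogates run into difficulty when both the order and the dimension are high. They also bound the moment error of the regularization, which controls the flux error provided that the flux is Lipschitz continuous. A global Lipschitz bound for the M$_N$ flux on bounded velocity sets is stated in~\cite[Eq.~(39)]{AFG}. Other recent work enforces hyperbolicity and bounded wave speeds in learned closures~\cite{Huang,KimLin}, or finds instabilities in particular second-order closures~\cite{GK}.

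Singular behavior of entropy minimization is known in other settings. On unbounded velocity domains, Junk~\cite{Junk} found a singularity of the flux that is caused by mass escaping to infinity. Closures of general exponential families are studied in~\cite{CM}. The closest precedent for our work is the discontinuity of maximum-entropy inference for quantum states, which has been traced to the facial geometry of the set of expected values~\cite{Weis,RSSW}. Our argument is also geometric. It uses two classical ideas: a non-negative polynomial can certify that a representing measure is unique~\cite{KS}, and a moment system can transport finitely many beams exactly~\cite{ER}.

This work shows that, in two and three dimensions and for $N\ge3$, realizability itself is an obstruction to continuity and stability, whichever closure is used.
\begin{enumerate}
\item Every realizable closure is discontinuous at a boundary state, and one flux component oscillates there between its extreme values (Theorem~\ref{thm_disc}). In the remaining cases, $N\le2$ and slab geometry, the M$_N$ flux is continuous up to the boundary (Theorem~\ref{thm_low}).
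\item No conservative method that preserves realizability and the lower-order moment equations has solutions that depend uniformly continuously on the data (Theorem~\ref{thm_unstable}). Without scattering, every continuous flux that is consistent with these equations fails to preserve realizability for some smooth data made of finitely many beams (Theorem~\ref{thm_loss}).
\item For $N\ge4$, the best Lipschitz constant compatible with a realizability defect $\delta$ is of exact order $1/\delta$ (Theorem~\ref{thm_tradeoff}). The minimizer of the partially regularized problem of~\cite{SLFH} gives a flux that is optimal up to a factor $\sqrt{\log(1/\delta)}$. Up to logarithms, we also determine how small the regularization parameter must be to reproduce M$_N$ at a given distance from the boundary (Theorem~\ref{thm_reg}).
\end{enumerate}
For $N=3$ we obtain only the bounds $\delta^{-1/2}$ and $\delta^{-1}$ on the best Lipschitz constant. All proofs are given in the appendices.

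\section{Realizable moment closures}\label{sec_setting}
\subsection{Kinetic equation}
We study the transport equation with isotropic scattering,
\begin{equation}\label{eq_kinetic}
\partial_t f+\fv\cdot\nabla_\fx f=\sigma\big(\inner{f}-f\big),
\end{equation}
where $\sigma\ge0$ is a constant. The position $\fx$ lies in the torus $X=(\RR/2\pi\mathbb{Z})^d$, which carries the normalized Lebesgue measure. The velocity $\fv$ lies in the projection $V$ of the unit sphere $\Sph$ onto the first $d$ coordinates. Thus $V=\Sph$ for $d=3$, $V$ is the closed unit disc for $d=2$, and $V=[-1,1]$ in slab geometry, $d=1$. The bracket $\inner{\cdot}$ is the average over $\Sph$. For $d=2$ we identify sets, functions and measures on $V$ with those on $\Sph$ that are invariant under $v_3\mapsto-v_3$.

Let $N\ge1$, and let $\PP_N$ be the space of real polynomials of degree at most $N$ on $V$. We fix an orthonormal basis $\fm=[1,\fm_\#^\top]^\top\colon V\to\RR^{n+1}$ of $\PP_N$ consisting of spherical harmonics. For $p=\mathbf{c}\cdot\fm$ and $\fu\in\RR^{n+1}$ we write
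\[
L_\fu(p)=\mathbf{c}\cdot\fu,\qquad \norm{p}=\norm{\mathbf{c}},
\]
where $\norm{\cdot}$ is the Euclidean norm. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N$ and $d$.

\subsection{Realizability}
The moments and the flux of a finite measure $\mu\ge0$ on $V$ are
\[
\fM(\mu)=\int\fm\intD\mu,\qquad \bPhi(\mu)=\int\fv\otimes\fm\intD\mu .
\]
The vectors $\fM(\mu)$ form a closed convex cone $\cC$. Its section $\cK=\{\fu\in\cC:u_0=1\}$ is compact. The relative interior $\cK^\circ$ of $\cK$ is the normalized realizable set, and it contains the isotropic state $\fe=[1,0,\dots,0]^\top$. For $0<s\le1$, the states with an isotropic fraction of at least $s$ form the set
\[
\cK_s=(1-s)\cK+s\fe\subset\cK^\circ .
\]

\begin{definition}\label{def_closure}
A closure is a map $\fF=(\fF_1,\dots,\fF_d)\colon\cK^\circ\to\RR^{d\times(n+1)}$. Its realizability defect is
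\[
\dfc(\fF)=\sup_{\fu\in\cK^\circ}\ \min_{\mu}\ \big(\norm{\fM(\mu)-\fu}+\norm{\bPhi(\mu)-\fF(\fu)}\big),
\]
where $\mu$ ranges over the probability measures on $V$. The closure is realizable if $\dfc(\fF)=0$. Its Lipschitz constant on $\cK^\circ$ is denoted by $\Lip(\fF)$.
\end{definition}
No symmetry, hyperbolicity or entropy is assumed. A flux that is defined for all densities $u_0>0$ gives a closure by restriction to $u_0=1$.

\subsection{Entropy-based closures}
For $\bbeta\in\RR^n$, let
\begin{equation}\label{eq_family}
\Lambda(\bbeta)=\log\inner{\exp(\bbeta\cdot\fm_\#)},\qquad
f_\bbeta=\exp\big(\bbeta\cdot\fm_\#-\Lambda(\bbeta)\big),\qquad
\bpsi(\bbeta)=\nabla\Lambda(\bbeta)=\inner{\fm_\# f_\bbeta}.
\end{equation}
The function $\Lambda$ is strictly convex, and $\bbeta\mapsto[1,\bpsi(\bbeta)^\top]^\top$ is a diffeomorphism from $\RR^n$ onto $\cK^\circ$~\cite{BN}. The M$_N$ closure for the Maxwell--Boltzmann entropy is
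\[
\fF^{\mathrm M}(\fu)=\inner{\fv\otimes\fm\,f_\bbeta},\qquad\text{where }\ \fu=[1,\bpsi(\bbeta)^\top]^\top .
\]
It is realizable, and it is smooth on $\cK^\circ$. The question is how it behaves near the boundary, where the moments of beams lie.

\section{Continuity of realizable closures}\label{sec_continuity}
We treat the continuous cases in Section~\ref{sec_low}, construct the relevant beam configurations in Section~\ref{sec_pin}, and prove discontinuity in Section~\ref{sec_disc}.

\subsection{Low orders and slab geometry}\label{sec_low}
\begin{theorem}\label{thm_low}
If $d=1$ or $N\le2$, then $\fF^{\mathrm M}$ extends continuously to $\cK$.
\end{theorem}
\begin{proof} See \ref{pf_low}. \end{proof}

\subsection{Beam configurations determined by their moments}\label{sec_pin}
From now on, $d\in\{2,3\}$ and $N\ge3$ unless stated otherwise. Let $\nu_\theta$ be the uniform probability measure on the $N+1$ equatorial directions
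\[
\Big(\cos\big(\theta+\tfrac{2\pi j}{N+1}\big),\ \sin\big(\theta+\tfrac{2\pi j}{N+1}\big),\ 0\Big),\qquad j=0,\dots,N .
\]
The trapezoidal rule with $N+1$ nodes is exact for trigonometric polynomials of degree $N$. Hence $\fu^*:=\fM(\nu_\theta)$ does not depend on $\theta$, and it is the moment vector of the uniform measure on the equator. The flux does depend on $\theta$:
\begin{equation}\label{eq_polygon}
\int(v_1+\mathrm{i}v_2)^{N+1}\intD\nu_\theta=e^{\mathrm{i}(N+1)\theta},\qquad
\int v_1^{N+1}\intD\nu_\theta=\mathrm{const}+2^{-N}\cos\big((N+1)\theta\big).
\end{equation}
A realizable closure therefore has a choice at $\fu^*$. We will see that it has no choice once one of the beams is split into two beams slightly above and below the equator. The following definition makes this quantitative.

\begin{definition}\label{def_pin}
Let $\nu$ be a probability measure on $V$ with finite support $Z$. A family $(\fa_\eps,q_\eps)\in\cK\times\PP_N$, defined for small $\eps>0$, pins $\nu$ if the following conditions hold as $\eps\to0$.
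\begin{enumerate}
\item[(P1)] Every function on $Z$ is the restriction of an element of $\PP_{N-1}$.
\item[(P2)] $\fa_\eps\to\fM(\nu)$.
\item[(P3)] $q_\eps\ge0$ on $V$, $\norm{q_\eps}=O(\eps^{-2})$, and $L_{\fa_\eps}(q_\eps)\to0$.
\item[(P4)] $\liminf_{\eps\to0}\inf_{V\setminus U}q_\eps>0$ for every neighborhood $U$ of $Z$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem_pin}
Let $(\fa_\eps,q_\eps)$ pin $\nu$, and let $\eps_k\to0$. If probability measures $\mu_k$ satisfy $\norm{\fM(\mu_k)-\fa_{\eps_k}}=o(\eps_k^2)$, then $\mu_k\to\nu$ weakly.
\end{lemma}
\begin{proof} See \ref{pf_pin}. \end{proof}

\begin{lemma}\label{lem_split}
Let $d\in\{2,3\}$ and $N\ge3$. For small $\eps>0$ there are finitely supported probability measures $\mu^\theta_\eps$ and polynomials $q^\theta_\eps\in\PP_N$ with the following properties.
\begin{enumerate}
\item[(i)] The family $(\fM(\mu_\eps^\theta),q_\eps^\theta)$ pins $\nu_\theta$, and $\norm{\fM(\mu^\theta_\eps)-\fu^*}\le C\eps$.
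\item[(ii)] The support of $\mu_\eps^\theta$ is the zero set of $q^\theta_\eps$, and it satisfies (P1).
\item[(iii)] The pair $(\mu^\theta_\eps,q^\theta_\eps)$ is the rotation of $(\mu^0_\eps,q^0_\eps)$ by the angle $\theta$ about the $v_3$-axis.
\end{enumerate}
\end{lemma}
\begin{proof} See \ref{pf_split}. \end{proof}

Lemma~\ref{lem_split} gives states at distance $O(\eps)$ from each other whose fluxes remain separated under moment errors of size $o(\eps^2)$. For a sharp result, the distance has to be of order $\eps^2$ as well. This is possible from order four on. We set
\begin{equation}\label{eq_kappa}
\kappa=\tfrac12\quad\text{if }N=3,\qquad\qquad\kappa=1\quad\text{if }N\ge4 .
\end{equation}

\begin{lemma}\label{lem_pair}
Let $d\in\{2,3\}$ and $N\ge3$. There are measures $\nu$ and $\nu'$, pinned by families $(\fa_\eps,q_\eps)$ and $(\fa'_\eps,q'_\eps)$, such that
\[
\int v_1^{N+1}\intD\nu\ne\int v_1^{N+1}\intD\nu'
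\qquad\text{and}\qquad
\norm{\fa_\eps-\fa'_\eps}\le C\eps^{2\kappa}.
\]
\end{lemma}
\begin{proof} See \ref{pf_pair}. \end{proof}

\subsection{Discontinuity and consequences for neural network approximation}\label{sec_disc}
Write $(v_1+\mathrm{i}v_2)^N=\mathbf{c}\cdot\fm$ with $\mathbf{c}\in\mathbb{C}^{n+1}$, and consider the complex flux component
\[
\zeta(\fF)=\mathbf{c}\cdot(\fF_1+\mathrm{i}\fF_2).
\]
For a probability measure $\mu$, the number $\zeta(\bPhi(\mu))=\int(v_1+\mathrm{i}v_2)^{N+1}\intD\mu$ lies in the closed unit disc.

\begin{theorem}\label{thm_disc}
Let $d\in\{2,3\}$ and $N\ge3$, and let $\fF$ be any realizable closure. Then every point of the unit circle is a limit of $\zeta(\fF(\fu_k))$ along a sequence $\fu_k\to\fu^*$ in $\cK^\circ$. In particular, $\fF$ has no continuous extension to $\cK$. If $\fF$ is continuous on $\cK^\circ$, as $\fF^{\mathrm M}$ is, then the set of these limits is the entire closed unit disc.
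\end{theorem}
\begin{proof} See \ref{pf_disc}. \end{proof}

Every complex number is at distance at least one from some point of the unit circle. This gives the following bound.

\begin{corollary}\label{cor_nn}
Let $d\in\{2,3\}$ and $N\ge3$, and let $\fG\colon\cK\to\RR^{d\times(n+1)}$ be continuous. Then
\[
\sup_{\fu\in\cK^\circ}\big|\zeta(\fG(\fu))-\zeta(\fF^{\mathrm M}(\fu))\big|\ge1 .
\]
\end{corollary}
The choice $\fG=0$ already has error one. The corollary applies to regularized closures, and to closures built from a continuously differentiable network entropy as in~\cite{PLH,SXFH,SLFH}, regardless of the size of the network and of its training.

Theorem~\ref{thm_disc} also shows that the Jacobian of $\fF^{\mathrm M}$ is unbounded on the convex set $\cK^\circ$, although the characteristic speeds are at most one. The bound in~\cite[Eq.~(39)]{AFG} therefore does not hold on the sphere for $N\ge3$. We make no claim against the convergence theorem of~\cite{AFG}, which concerns M$_N$ solutions that stay away from the boundary.

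\section{Stability of realizable moment systems}\label{sec_stability}
A discontinuous flux does not by itself imply unstable dynamics. Moreover, a method might preserve realizability without using a local realizable closure. We therefore work with a notion of solution that does not refer to a closure.

\subsection{Realizable solutions}
\begin{definition}\label{def_solution}
Let $\delta\ge0$. A $\delta$-realizable solution on $(0,T)$ is a pair $\fu\in L^\infty(0,T;L^1(X))$, $\fG\in L^1((0,T)\times X)$ that solves
\begin{equation}\label{eq_moment}
\partial_t\fu+\nabla_\fx\cdot\fG=\sigma(u_0\fe-\fu)
\end{equation}
with given initial data in the weak sense, and that satisfies
\begin{equation}\label{eq_admissible}
\int_X\dist(\fu,\cC)\intD\fx\le\delta,\qquad
\int_X\big|L_{\fG_i}(p)-L_\fu(v_ip)\big|\intD\fx\le\delta\norm{p}
\end{equation}
for almost all $t$, all $p\in\PP_{N-1}$ and $i=1,\dots,d$.
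\end{definition}
For $\delta=0$, the moments remain in $\cC$, the equations of degree less than $N$ are the exact moment equations of Eq.~\eqref{eq_kinetic}, and the equations of degree $N$ are conservative with an arbitrary flux. That flux may be nonlocal, or it may depend on gradients or on the history. Weak solutions of the M$_N$ system are included. We use the fixed profile
\[
\varphi(\fx)=1+\tfrac12\cos x_1 .
\]

\begin{lemma}\label{lem_transport}
Let $(\fa_\eps,q_\eps)$ pin $\nu$, let $\eps_k\to0$, and let $0\le\delta_k=o(\eps_k^2)$. Let $(\fu^k,\fG^k)$ be $\delta_k$-realizable solutions on $(0,T)$ with scattering coefficients $\sigma_k\le\delta_k$ and initial data $\varphi\,\fb_k$, where $\fb_k\in\cK$ and $\norm{\fb_k-\fa_{\eps_k}}\le\delta_k$. Then $\fu^k$ converges in the sense of distributions to
\[
\fu^\nu(t,\fx)=\int\varphi(\fx-t\fv)\,\fm(\fv)\intD\nu(\fv).
\]
\end{lemma}
\begin{proof} See \ref{pf_transport}. \end{proof}

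\subsection{Instability and loss of realizability}
\begin{theorem}\label{thm_unstable}
Let $d\in\{2,3\}$, $N\ge3$ and $T>0$, and let $\kappa$ be as in Eq.~\eqref{eq_kappa}. There are $c,C,\delta_0>0$, depending only on $N$, $d$ and $T$, such that for every $\delta\in(0,\delta_0]$ there are states $\fb,\fb'\in\cK_\delta$ with
\[
\norm{\fb-\fb'}\le C\delta^{\kappa}
\]
and the following property. For every $\sigma\ge0$ and every integer $\lambda\ge\max\{1,\sigma/\delta\}$, any two $\delta$-realizable solutions $\fu$, $\fu'$ on $(0,T)$ with initial data $\varphi(\lambda\fx)\fb$ and $\varphi(\lambda\fx)\fb'$ satisfy
\[
\operatorname*{ess\,sup}_{0<t<T}\ \norm{u_0(t)-u_0'(t)}_{L^1(X)}\ge c .
\]
\end{theorem}
\begin{proof} See \ref{pf_unstable}. \end{proof}

A $0$-realizable solution is $\delta$-realizable for every $\delta$. Hence a method that produces $0$-realizable solutions for all smooth, strictly realizable data is not uniformly continuous on bounded sets, as a map from data in $L^\infty$ to densities in $L^\infty(0,T;L^1)$. For $\sigma=0$ one may take $\lambda=1$, and then the difference of the data tends to zero in every $C^k$ norm. For $N\ge4$, tolerating a defect $\delta$ still leaves an amplification factor of at least $c/\delta$.

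This instability should not be confused with inaccuracy. Realizability forces the method to recover the directions of the beams from minute differences in the moments, and then to transport the beams correctly. It is equally forced to respond to numerical errors of the same size.

If one insists on a continuous flux instead, realizability is lost.

\begin{theorem}\label{thm_loss}
Let $d\in\{2,3\}$ and $N\ge3$. Let $\fF\colon\cC\to\RR^{d\times(n+1)}$ be continuous and consistent with the lower-order equations, that is, $L_{\fF_i(\fu)}(p)=L_\fu(v_ip)$ for all $\fu\in\cC$, $p\in\PP_{N-1}$ and $i\le d$. Then there is a state $\fa\in\cK$, made of finitely many beams, such that the problem
\[
\partial_t\fu+\nabla_\fx\cdot\fF(\fu)=0,\qquad\fu(0)=\varphi\,\fa,
\]
has no $\cC$-valued weak solution with $\fu\in L^\infty(0,T;L^1)$ and $\fF(\fu)\in L^1$ for any $T>0$.
\end{theorem}
\begin{proof} See \ref{pf_loss}. \end{proof}

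\section{Regularized moment closures}\label{sec_reg}
By Theorem~\ref{thm_disc}, a Lipschitz continuous closure of order $N\ge3$ in two or three dimensions has a positive defect. In this section we quantify this trade-off and compare it with entropy regularization.

\subsection{Realizability defect versus Lipschitz constant}
\begin{theorem}\label{thm_tradeoff}
Let $d\in\{2,3\}$ and $N\ge3$. For all sufficiently small $\delta>0$ there are $\fb,\fb'\in\cK_\delta$ with $\norm{\fb-\fb'}\le C\delta^\kappa$ such that
\begin{equation}\label{eq_gap}
\norm{\fF(\fb)-\fF(\fb')}\ge c\qquad\text{for every closure }\fF\text{ with }\dfc(\fF)\le\delta .
\end{equation}
Moreover,
\[
c\,\delta^{-\kappa}\ \le\ \inf\{\Lip(\fF):\dfc(\fF)\le\delta\}\ \le\ C\delta^{-1}.
\]
For $N\ge4$ the two bounds are of the same order.
\end{theorem}
\begin{proof} See \ref{pf_tradeoff}. \end{proof}

The theorem also applies to implementations on a fixed quadrature. Let the nodes have covering radius $h$ in $\Sph$, and let $\cK^h$ be the polytope of moments of probability measures on the nodes. The gradient of a polynomial vanishes at its maximum on $\Sph$, so the support functions of $\cK^h$ and $\cK$ differ by at most $Ch^2$ on unit vectors. A realizable flux on $\cK^h$, composed with the nearest-point projection onto $\cK^h$, is thus a closure with defect at most $Ch^2$. For $N\ge4$ and small $h$, the Lipschitz constant of such a flux is at least $ch^{-2}$.

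\subsection{Partially regularized entropy-based closure}
Let $\gamma>0$ and $\fu=u_0[1,\fw^\top]^\top$ with $u_0>0$. The partially regularized problem of~\cite{SLFH} minimizes $\inner{f\log f-f}+(2u_0\gamma)^{-1}\norm{\inner{\fm_\#f}-u_0\fw}^2$ subject to $\inner{f}=u_0$. Its minimizer is $u_0f_\bbeta$, where $\bbeta=\bbeta^\gamma(\fw)$ is the unique solution of
\begin{equation}\label{eq_reg}
\bpsi(\bbeta)+\gamma\bbeta=\fw .
\end{equation}
Its optimal value is the entropy
\[
h^\gamma(\fu)=u_0\Big(\log u_0-1+\bbeta\cdot\fw-\Lambda(\bbeta)-\tfrac{\gamma}{2}\norm{\bbeta}^2\Big).
\]
We consider three fluxes:
\[
\fF^\gamma=u_0\inner{\fv\otimes\fm\,f_\bbeta},\qquad
\fF^\gamma_{\mathrm{grad}}=e^{-\gamma\norm{\bbeta}^2/2}\,\fF^\gamma,\qquad
\fF^\gamma_{\mathrm{sym}}=\fF^\gamma+\gamma u_0\inner{\fv f_\bbeta}\otimes[0,\bbeta^\top]^\top .
\]
The first is the flux of the minimizer. The second is the flux used in~\cite{SLFH}, where the ansatz is built from $\nabla h^\gamma$ in order to obtain an entropy law. The third shows that the near-optimal trade-off can be combined with such a law.

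\begin{theorem}\label{thm_reg}
Let $d\in\{1,2,3\}$, $N\ge1$ and $\gamma,s\in(0,\frac12]$.
\begin{enumerate}
\item[(i)] For $\fF\in\{\fF^\gamma,\fF^\gamma_{\mathrm{sym}}\}$,
\[
\dfc(\fF)\le C\sqrt{\gamma\log(1/\gamma)},\qquad\Lip(\fF)\le C/\sqrt\gamma .
\]
\item[(ii)] With $\fG=\fF^\gamma_{\mathrm{sym}}(\fu)$, the system~\eqref{eq_moment} is symmetrizable hyperbolic on $\{u_0>0\}$, and its smooth solutions dissipate $h^\gamma$.
\item[(iii)] For $\fF\in\{\fF^\gamma,\fF^\gamma_{\mathrm{grad}}\}$,
\[
\sup_{\cK_s}\norm{\fF-\fF^{\mathrm M}}\le C\,\frac{\sqrt\gamma}{s}\log\frac1s .
\]
If $d\in\{2,3\}$, $N\ge4$ and $s$ is sufficiently small, then also
\[
\sup_{\cK_s}\norm{\fF-\fF^{\mathrm M}}\ge c-C\,\frac{s}{\sqrt\gamma}.
\]
\item[(iv)] As $\gamma\to0$, $\fF^\gamma\to\fF^{\mathrm M}$ uniformly on $\cK^\circ$ if and only if $d=1$ or $N\le2$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf_reg}. \end{proof}

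By (i), a defect of at most $\delta$ is reached with a Lipschitz constant $O(\delta^{-1}\sqrt{\log(1/\delta)})$. For $d\ge2$ and $N\ge4$, Theorem~\ref{thm_tradeoff} shows that no other regularization can improve this by more than the logarithmic factor. In the same range, (iii) is a rule for choosing the parameter. To reproduce M$_N$ on all states with isotropic fraction $s$, it suffices that $\gamma\ll s^2/\log^2(1/s)$, and it is necessary that $\gamma=O(s^2)$.

\section{Summary and conclusion}
We have determined when radiation transport admits a realizable moment closure that is continuous up to the boundary of the realizable set. This is the case in slab geometry and for orders one and two, and in no other case. In two and three dimensions and from order three on, the conflict between positivity and stability extends to the solutions of all conservative methods that keep the lower-order equations. Regularization is then a necessary condition for a continuous flux. For $N\ge4$ we have found its exact cost, and the partially regularized entropy problem is optimal up to a logarithmic factor.

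These are worst-case statements about states near measures supported on a circle of directions. They do not say how often a given simulation visits such states. The sharp exponent for $N=3$ and the modulus of continuity for $N=2$ remain open.

\begin{thebibliography}{99}
\bibitem{AFG} G.~W. Alldredge, M.~Frank, and J.~Giesselmann. On the convergence of the regularized entropy-based moment method for kinetic equations. arXiv:2105.10274, 2021. Equation numbers refer to this version.
\bibitem{AFH} G.~W. Alldredge, M.~Frank, and C.~D. Hauck. A regularized entropy-based moment method for kinetic equations. \emph{SIAM J. Appl. Math.}, 79:1627--1653, 2019.
\bibitem{AHT} G.~W. Alldredge, C.~D. Hauck, and A.~L. Tits. High-order entropy-based closures for linear transport in slab geometry II: A computational study of the optimization problem. \emph{SIAM J. Sci. Comput.}, 34:B361--B391, 2012.
\bibitem{BN} O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
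\bibitem{CM} I.~Csisz\'ar and F.~Mat\'u\v{s}. Closures of exponential families. \emph{Ann. Probab.}, 33:582--600, 2005.
\bibitem{ER} B.~Engquist and O.~Runborg. Multi-phase computations in geometrical optics. \emph{J. Comput. Appl. Math.}, 74:175--192, 1996.
\bibitem{GH} C.~K. Garrett and C.~D. Hauck. A comparison of moment closures for linear kinetic transport equations: The line source benchmark. \emph{Transport Theory Statist. Phys.}, 42:203--235, 2013.
\bibitem{GK} N.~Y. Gnedin and H.~Katz. Second order closures for the radiative transfer equation: Some are unstable. arXiv:2603.22400, 2026.
\bibitem{Godunov} S.~K. Godunov. An interesting class of quasilinear systems. \emph{Dokl. Akad. Nauk SSSR}, 139:521--523, 1961.
\bibitem{Huang} J.~Huang. Machine learning moment closure models for the radiative transfer equation IV: Enforcing symmetrizable hyperbolicity in two dimensions. arXiv:2604.20143, 2026.
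\bibitem{Junk} M.~Junk. Domain of definition of Levermore's five-moment system. \emph{J. Stat. Phys.}, 93:1143--1167, 1998.
\bibitem{KS} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Kershaw} D.~S. Kershaw. Flux limiting nature's own way. Report UCRL-78378, Lawrence Livermore Laboratory, 1976.
\bibitem{KimLin} B.~Kim and G.~Lin. Machine learning moment closure for the radiative transfer equation: Enforcing hyperbolicity and wave-speed bounds. arXiv:2612.02853, 2026.
\bibitem{Levermore} C.~D. Levermore. Moment closure hierarchies for kinetic theories. \emph{J. Stat. Phys.}, 83:1021--1065, 1996.
\bibitem{LM} E.~E. Lewis and W.~F. Miller. \emph{Computational Methods of Neutron Transport}. Wiley, 1984.
\bibitem{MHB} R.~G. McClarren, J.~P. Holloway, and T.~A. Brunner. On solutions to the $P_n$ equations for thermal radiative transfer. \emph{J. Comput. Phys.}, 227:2864--2885, 2008.
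\bibitem{Pichard} T.~Pichard. Some recent advances on the method of moments in kinetic theory. \emph{ESAIM Proc. Surveys}, 75:86--95, 2023.
\bibitem{PLH} W.~A. Porteous, M.~P. Laiu, and C.~D. Hauck. Data-driven, structure-preserving approximations to entropy-based moment closures for kinetic equations. \emph{Commun. Math. Sci.}, 21:885--913, 2023.
\bibitem{RSSW} L.~Rodman, I.~M. Spitkovsky, A.~Szko{\l}a, and S.~Weis. Continuity of the maximum-entropy inference: Convex geometry and numerical ranges approach. arXiv:1502.02018, 2015.
\bibitem{Schneider} F.~Schneider. Kershaw closures for linear transport equations in slab geometry I: Model derivation. arXiv:1511.02714, 2015.
\bibitem{SLFH} S.~Schotth\"ofer, M.~P. Laiu, M.~Frank, and C.~D. Hauck. Structure-preserving neural networks for the regularized entropy-based closure of the Boltzmann moment system. arXiv:2404.14312, 2024. Journal version: \emph{J. Comput. Phys.}, 533:113967, 2025.
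\bibitem{SXFH} S.~Schotth\"ofer, T.~Xiao, M.~Frank, and C.~D. Hauck. Neural network-based, structure-preserving entropy closures for the Boltzmann moment system. arXiv:2201.10364, 2022.
\bibitem{Weis} S.~Weis. Continuity of the maximum-entropy inference. arXiv:1202.3116, 2012.
\end{thebibliography}

\appendix
\section{Additional material to Section~\ref{sec_continuity}}

\subsection{Proof of Theorem~\ref{thm_low}}\label{pf_low}
\begin{proof}
Let $\fu\in\cK\setminus\cK^\circ$, let $\fu_k\to\fu$ with $\fu_k\in\cK^\circ$, and let $f_k$ be the M$_N$ ansatz at $\fu_k$. It suffices to show that all weak limit points of all such sequences $f_k$ coincide. Each limit point is a probability measure with moments $\fu$, so we are done if $\fu$ has only one representing measure.

A supporting hyperplane at $\fu$ gives a nonzero $q\in\PP_N$ with $q\ge0$ and $L_\fu(q)=0$. All representing measures are supported in the zero set of $q$. This set has at most $N$ points if $d=1$, and it is a single point if $d=3$ and $N=1$. In both cases the representing measure is unique. The case $d=2$ follows from the case $d=3$ by restriction to moments and multipliers that are even in $v_3$.

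It remains to treat $d=3$ and $N=2$. A set of one or two points of $\Sph$ is the zero set of a non-negative quadratic, namely the squared distance to the point or to the line through the two points. A measure on such a set is therefore determined by its moments. We may thus assume that no representing measure of $\fu$ is supported on two points or fewer.

Write $f_k=e^{-q_k}/\inner{e^{-q_k}}$, where $q_k\in\PP_2$ attains its minimum value $0$ at $\fz_k$. By adding a multiple of $\norm{\fv}^2-1$, we can make the gradient of $q_k$ in $\RR^3$ vanish at $\fz_k$. Then $q_k$ is a quadratic form in $\fv-\fz_k$. This form is positive semidefinite, because the chords from $\fz_k$ cover all non-tangential directions up to sign. Hence
\[
q_k=\sum_{i=1}^3\lambda_{i,k}\,\ell_{i,k}^2,\qquad
\ell_{i,k}(\fv)=\mathbf{n}_{i,k}\cdot(\fv-\fz_k),\qquad
\lambda_{1,k}\ge\lambda_{2,k}\ge\lambda_{3,k}\ge0,
\]
with orthonormal vectors $\mathbf{n}_{i,k}$. Pass to a subsequence along which $f_k\to\mu$ weakly, $\ell_{i,k}\to\ell_i$, and each $\lambda_{i,k}$ converges in $[0,\infty]$. We have $\lambda_{1,k}\to\infty$, since otherwise $\fu\in\cK^\circ$.

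The bound $q_k\le\lambda_{1,k}\norm{\fv-\fz_k}^2$ gives $\inner{e^{-q_k}}\ge c/\lambda_{1,k}$. For $\tau>0$, the mass of $f_k$ on $\{|\ell_{1,k}|\ge\tau\}$ is therefore at most $C\lambda_{1,k}e^{-\lambda_{1,k}\tau^2}$, which tends to zero. So $\mu$ is supported on $\Gamma=\Sph\cap\{\ell_1=0\}$. By our assumption, $\Gamma$ is a circle of positive radius.

We use the height $y=\mathbf{n}_{1,k}\cdot\fv$ and the azimuth $\theta$ as coordinates. The surface measure is a constant multiple of $\mathrm{d}y\intD\theta$, and the coordinates are uniformly regular near $\Gamma$. Suppose that $\lambda_{2,k}\to\infty$. Then $q_k$ is uniformly bounded on a coordinate box around $\fz_k$ with sides $\lambda_{1,k}^{-1/2}$ and $\lambda_{2,k}^{-1/2}$. Thus $\inner{e^{-q_k}}\ge c_\Gamma(\lambda_{1,k}\lambda_{2,k})^{-1/2}$ with $c_\Gamma>0$. The integral of $e^{-q_k}$ over $\{|\ell_{2,k}|\ge\tau\}$ is at most $C\lambda_{1,k}^{-1/2}e^{-\lambda_{2,k}\tau^2}$. It follows that $\mu$ is supported on $\Gamma\cap\{\ell_2=0\}$, which has at most two points. This is a contradiction.

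Hence $\lambda_{2,k}\ell_{2,k}^2+\lambda_{3,k}\ell_{3,k}^2$ converges uniformly, and $\mu=e^{-r}\intD\theta$ on $\Gamma$ for some $r\in\PP_2$. Any other limit point $\mu'$ has the same moments, so $\int\ell_1^2\intD\mu'=0$. It therefore has the form $e^{-r'}\intD\theta$ on the same circle, with $r'\in\PP_2$. Equality of the moments gives
\[
\int_\Gamma(r'-r)\big(e^{-r}-e^{-r'}\big)\intD\theta=0 .
\]
The integrand is positive wherever $r\neq r'$, so $\mu=\mu'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_pin}}\label{pf_pin}
\begin{proof}
By (P3),
\[
0\le\int q_{\eps_k}\intD\mu_k\le L_{\fa_{\eps_k}}(q_{\eps_k})+\norm{q_{\eps_k}}\norm{\fM(\mu_k)-\fa_{\eps_k}}\to0 .
\]
By (P4), every weak limit point of $\mu_k$ is supported in $Z$. It has the moments $\fM(\nu)$ by (P2), and so it equals $\nu$ by (P1).
\end{proof}

\subsection{Proof of Lemma~\ref{lem_split}}\label{pf_split}
\begin{proof}
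We construct the objects for $\theta=0$ on $\Sph$ and define the others by rotation. They will be invariant under $v_3\mapsto-v_3$. Since interpolating polynomials can be averaged over this reflection, the construction also covers $d=2$.

Let $T_{N+1}$ be the Chebyshev polynomial of degree $N+1$, and set
\[
S(t)=\frac{1-T_{N+1}(t)}{1-t},\qquad R(t)=\frac{S(t)}{1-t^2}.
\]
The polynomial $S$ has degree $N$, is non-negative on $[-1,1]$, and satisfies $S(1)=(N+1)^2$. Its zeros in $[-1,1]$ are the numbers $\cos(2\pi j/(N+1))$, $j=1,\dots,N$. Thus $R\ge0$ on $(-1,1)$, and $R$ has a simple pole at $1$. In particular, $R$ is positive and strictly convex on an interval with right endpoint $1$. Define
\[
r_\eps=\inf_{-1<t<1}\big(R(t)+\eps^{-2}(1-t)\big).
\]
The choice $t=1-\eps$ gives $0\le r_\eps\le C/\eps$. The infimum can therefore be restricted to $1-t\le C\eps$. For small $\eps$ it is attained at a unique point $t_\eps$, and we have $1-t_\eps\le C\eps$ and $R(t_\eps)>0$. Let
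\begin{equation}\label{eq_certificate}
q^0_\eps(\fv)=S(v_1)+v_3^2\big(\eps^{-2}(1-v_1)-r_\eps\big).
\end{equation}
This polynomial lies in $\PP_N$ because $N\ge3$, and $\norm{q^0_\eps}\le C\eps^{-2}$. For $|v_1|<1$, the relation $v_2^2+v_3^2=1-v_1^2$ gives
\[
q^0_\eps(\fv)=v_2^2\,R(v_1)+v_3^2\big(R(v_1)+\eps^{-2}(1-v_1)-r_\eps\big).
\]
Both terms are non-negative, so $q^0_\eps\ge0$ on $\Sph$. A zero with $v_3\ne0$ must have $v_1=t_\eps$ and $v_2=0$. On the equator, $q^0_\eps=S(v_1)$. The zero set of $q^0_\eps$ thus consists of the $N$ atoms of $\nu_0$ other than $(1,0,0)$, together with the two points
\[
\fz^\pm_\eps=\big(t_\eps,\ 0,\ \pm\sqrt{1-t_\eps^2}\big).
\]
This set satisfies (P1). Indeed, trigonometric polynomials of degree $N-1$ interpolate arbitrary data at up to $2N-1$ points of the equator. The polynomials $v_3,v_3^2\in\PP_{N-1}$ vanish on the equator and interpolate arbitrary data at $\fz_\eps^\pm$. The first of these facts also gives (P1) for the support of $\nu_0$.

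Let $\mu^0_\eps$ be obtained from $\nu_0$ by dividing the mass at $(1,0,0)$ equally between $\fz_\eps^+$ and $\fz_\eps^-$. Then (ii) and (P3) hold. For $p\in\PP_N$, the mean of $p(\fz_\eps^+)$ and $p(\fz_\eps^-)$ is a fixed polynomial in $t_\eps$ whose value at $1$ is $p(1,0,0)$. Hence $\norm{\fM(\mu_\eps^0)-\fu^*}\le C\eps$, which includes (P2).

Finally, let $U$ be an open neighborhood of the support of $\nu_0$. Outside $U$, the quantity $1-v_1$ is bounded away from zero. For small $\eps$, Eq.~\eqref{eq_certificate} and $r_\eps\le C/\eps$ then give $q^0_\eps\ge S(v_1)+v_3^2$ outside $U$. The right-hand side is continuous and has no zero there, which proves (P4).
\end{proof}

\subsection{Proof of Lemma~\ref{lem_pair}}\label{pf_pair}
\begin{proof}
For $N=3$, take $\nu=\nu_0$ and $\nu'=\nu_{\pi/4}$, and use Lemma~\ref{lem_split} and Eq.~\eqref{eq_polygon}. Now let $N\ge4$. We work on $\Sph$ near the great circle $\{v_2=0\}$, in the coordinates
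\[
\fv(y,\theta)=\big(\sqrt{1-y^2}\cos\theta,\ y,\ \sqrt{1-y^2}\sin\theta\big).
\]
The reflection $v_3\mapsto-v_3$ becomes $\theta\mapsto-\theta$. Let $\mathcal{T}_r$ be the space of real trigonometric polynomials of degree at most $r$, and put $J=2N-2$. A configuration is a list of angles, weights and heights $(\theta_j,w_j,Y_j)$, indexed by $j\in\mathbb{Z}/J\mathbb{Z}$. The base configuration is
\[
\theta_j=\frac{\pi j}{N-1},\qquad w_j=\frac1J,\qquad Y_j=(-1)^j .
\]
To a configuration with positive weights of sum one we attach
\[
\nu=\sum_jw_j\,\delta_{\fv(0,\theta_j)},\qquad
\fa_\eps=\sum_jw_j\,\fm\big(\fv(\eps Y_j,\theta_j)\big).
\]

\emph{Step 1: near the base configuration, $\fa_\eps$ is part of a family that pins $\nu$.}
Condition (P1) holds because $J\le2N-1$, and (P2) is clear. Put $z_j=e^{\mathrm{i}\theta_j}$. We look for a complex polynomial $A$ of degree at most $N-2$ and a monic complex polynomial $B$ of degree $N-1$ such that
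\[
Y_jA(z_j)=B(z_j)\qquad\text{for all }j .
\]
This is a square linear system for $J$ coefficients. At the base configuration $Y_j=z_j^{N-1}$, so the matrix is a Vandermonde matrix up to the signs and the order of its columns. The solution there is $A=1$, $B=z^{N-1}$. For nearby configurations the system therefore has a nearby solution. In particular, $A$ has no zero on the unit circle, and $\operatorname{Im}(\overline{A}B)(e^{\mathrm{i}\theta})$ is a nonzero element of $\mathcal{T}_{N-1}$. This element vanishes at the $2N-2$ angles $\theta_j$, so it has no other zero. Write
\[
Q(\theta,Y)=\big|YA(e^{\mathrm{i}\theta})-B(e^{\mathrm{i}\theta})\big|^2=Q_2(\theta)Y^2+Q_1(\theta)Y+Q_0(\theta),\qquad Q_l\in\mathcal{T}_{N-l}.
\]
Then $Q(\theta_j,Y_j)=0$, and the continuous function
\[
D(\theta)=\min_{Y\in\RR}Q(\theta,Y)=\frac{(\operatorname{Im}\overline{A}B)^2}{|A|^2}
\]
vanishes only at the angles $\theta_j$.

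For a continuous function $g$ of $\theta$, let $\widetilde g(\fv)$ be its harmonic extension to the closed unit disc, evaluated at $(v_1,v_3)$. This extension preserves inequalities. If $g\in\mathcal{T}_r$, then $\widetilde g\in\PP_r$ and $\widetilde g(\fv(y,\theta))=g(\theta)+O(y^2)$. Define
\[
q_\eps=\eps^{-2}v_2^2\,\widetilde Q_2+\eps^{-1}v_2\,\widetilde Q_1+\widetilde Q_0\ \in\PP_N .
\]
The value $q_\eps(\fv)$ is the extension of $Q(\cdot,Y)$ at $\fv$, for the fixed number $Y=v_2/\eps$. Hence $q_\eps\ge\widetilde D$. The function $\widetilde D$ is continuous and non-negative. By the maximum principle, it vanishes only on the support of $\nu$. This gives (P4) and $q_\eps\ge0$. Moreover, $\norm{q_\eps}=O(\eps^{-2})$ and
\[
q_\eps\big(\fv(\eps Y_j,\theta_j)\big)=Q(\theta_j,Y_j)+O(\eps^2)=O(\eps^2),
\]
which gives (P3).

\emph{Step 2: a second configuration.}
Let $\Psi$ map a configuration to the linear functional
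\[
(g_0,g_1)\mapsto\sum_jw_j\big(g_0(\theta_j)+Y_j\,g_1(\theta_j)\big)\qquad\text{on }\mathcal{T}_{N+1}\times\mathcal{T}_{N-1}.
\]
We claim that the derivative of $\Psi$ at the base configuration is onto. Suppose that $(g_0,g_1)$ annihilates its range. Differentiation with respect to $Y_j$, $w_j$ and $\theta_j$ gives, in turn,
\[
g_1(\theta_j)=0,\qquad g_0(\theta_j)=0,\qquad g_0'(\theta_j)+(-1)^jg_1'(\theta_j)=0 .
\]
The angles $\theta_j$ are the zeros of $\omega(\theta)=\sin((N-1)\theta)$, and they are simple. Hence $g_1=\alpha\omega$ and $g_0=g\omega$ with $\alpha\in\RR$ and $g\in\mathcal{T}_2$. The third equation becomes $g(\theta_j)+(-1)^j\alpha=0$. Since $N-1>2$, we have
\[
\sum_j(-1)^je^{\mathrm{i}l\theta_j}=\sum_je^{\mathrm{i}(l+N-1)\theta_j}=0\qquad\text{for }|l|\le2 .
\]
Multiplying the third equation by $(-1)^j$ and summing therefore gives $\alpha=0$. Then $g$ has $J\ge6$ zeros, so $g=0$. This proves the claim.

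The involution $(\theta_j,w_j,Y_j)_j\mapsto(-\theta_{-j},w_{-j},Y_{-j})_j$ fixes the base configuration and is linear in the displacements from it. Under $\Psi$ it corresponds to the reflection $\theta\mapsto-\theta$ of the functionals. By averaging, the derivative of $\Psi$ maps the invariant displacements onto the invariant functionals. We apply the submersion theorem to $\Psi$ restricted to the invariant configurations. For small $\eta\ne0$, it gives an invariant configuration near the base one whose functional differs from the base functional by $\eta$ times the coefficient of $\cos((N+1)\theta)$ in $g_0$. Its weights are positive and have sum one.

\emph{Step 3: conclusion.}
Let $(\nu,\fa_\eps)$ belong to the base configuration and $(\nu',\fa'_\eps)$ to the one from Step~2. For $p\in\PP_N$ we have
\[
p(\fv(y,\theta))=g_0(\theta)+y\,g_1(\theta)+O(y^2)\qquad\text{with }g_0\in\mathcal{T}_N,\ g_1\in\mathcal{T}_{N-1}.
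\]
The two functionals agree on $(g_0,\eps g_1)$, so $\norm{\fa_\eps-\fa'_\eps}=O(\eps^2)$. The integrals of $v_1^{N+1}=\cos^{N+1}\theta$ against $\nu'$ and $\nu$ differ by $2^{-N}\eta\ne0$. Both configurations are invariant under $v_3\mapsto-v_3$. Averaging $q_\eps$, $q'_\eps$ and the interpolating polynomials over this reflection gives the result for $d=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_disc}}\label{pf_disc}
\begin{proof}
With the measures of Lemma~\ref{lem_split}, set
\[
\fb_\eps^\theta=(1-\eps^3)\fM(\mu_\eps^\theta)+\eps^3\fe\in\cK^\circ .
\]
Then $\norm{\fb^\theta_\eps-\fu^*}\le C\eps$. Since $\fF$ is realizable, $\fF(\fb_\eps^\theta)$ is the flux of a probability measure with moments $\fb_\eps^\theta$. Lemma~\ref{lem_pin} and Eq.~\eqref{eq_polygon} give
\begin{equation}\label{eq_loop}
\zeta(\fF(\fb_\eps^\theta))\to e^{\mathrm{i}(N+1)\theta}\qquad\text{as }\eps\to0 .
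\end{equation}
This proves the first assertion. The convergence is uniform in $\theta$. Indeed, along any sequence $(\eps_k,\theta_k)$ with $\eps_k\to0$, we can rotate the measures by $-\theta_k$ and apply Lemma~\ref{lem_pin} to the family with $\theta=0$.

Now let $\fF$ be continuous on $\cK^\circ$, and let $|\zeta_0|<1$. By Eq.~\eqref{eq_loop}, for small $\eps$ the closed curve $\theta\mapsto\zeta(\fF(\fb^\theta_\eps))$, $0\le\theta\le2\pi$, winds $N+1$ times around $\zeta_0$. The curve $\theta\mapsto\fb_\eps^\theta$ is contractible in the convex set $\{\fu\in\cK^\circ:\norm{\fu-\fu^*}\le C\eps\}$. Hence $\zeta\circ\fF$ takes the value $\zeta_0$ on this set. Since $|\zeta\circ\fF|\le1$, the set of limits is the closed unit disc.
\end{proof}

\section{Additional material to Section~\ref{sec_stability}}

\subsection{Proof of Lemma~\ref{lem_transport}}\label{pf_transport}
\begin{proof}
Constants may depend on $T$ and on the family. The profile $\varphi$ has mean one. Testing Eq.~\eqref{eq_moment} with functions of $t$ alone therefore gives, for almost all $t$,
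\[
\int_X\fu^k\intD\fx=e^{-\sigma_kt}\,\fb_k+(1-e^{-\sigma_kt})\,\fe=\fa_{\eps_k}+O(\delta_k).
\]
Let $\hat\fu^k(t,\fx)$ be the point of $\cC$ nearest to $\fu^k(t,\fx)$. By Eq.~\eqref{eq_admissible}, its spatial mean is also $\fa_{\eps_k}+O(\delta_k)$. Since $\norm{\fu}\le Cu_0$ on $\cC$, both $\hat\fu^k$ and $\fu^k$ are bounded in $L^\infty(0,T;L^1)$. By (P3), uniformly in $t$,
\begin{equation}\label{eq_small}
0\le\int_XL_{\hat\fu^k}(q_{\eps_k})\intD\fx\le L_{\fa_{\eps_k}}(q_{\eps_k})+C\delta_k\eps_k^{-2}\to0 .
\end{equation}

Let $p\in\PP_N$ vanish on the support $Z$ of $\nu$, and let $\tau>0$. By (P4), there is a constant $C_\tau$ such that $|p|\le\tau+C_\tau q_{\eps_k}$ on $V$ for large $k$. The functional $L_{\hat\fu^k}$ is integration against a non-negative measure, so
\[
|L_{\hat\fu^k}(p)|\le\tau\hat u_0^k+C_\tau L_{\hat\fu^k}(q_{\eps_k}).
\]
We integrate over $X$, use Eqs.~\eqref{eq_small} and~\eqref{eq_admissible}, and let first $k\to\infty$ and then $\tau\to0$. This gives
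\begin{equation}\label{eq_vanish}
L_{\fu^k}(p)\to0\quad\text{in }L^\infty(0,T;L^1)\qquad\text{for every }p\in\PP_N\text{ that vanishes on }Z .
\end{equation}

Write $\nu=\sum_jw_j\delta_{\fz_j}$. By (P1), there are $\ell_j\in\PP_{N-1}$ that equal one at $\fz_j$ and vanish on the rest of $Z$. Put $\rho_j^k=L_{\fu^k}(\ell_j)$. The components of $(\fv-\fz_j)\ell_j$ lie in $\PP_N$ and vanish on $Z$. By Eqs.~\eqref{eq_moment}, \eqref{eq_admissible} and~\eqref{eq_vanish}, and because $\sigma_k\to0$,
\[
\partial_t\rho^k_j+\fz_j\cdot\nabla_\fx\rho_j^k=\nabla_\fx\cdot\mathbf{r}^k_j+s_j^k,\qquad\rho_j^k(0)=L_{\fb_k}(\ell_j)\,\varphi,
\]
in the weak sense, with $\mathbf{r}^k_j\to0$ and $s_j^k\to0$ in $L^1((0,T)\times X)$. By (P2), $L_{\fb_k}(\ell_j)\to w_j$. For $\chi\in C_c^\infty((0,T)\times X)$, we test this equation with the smooth function $\int_t^T\chi(t',\fx+(t'-t)\fz_j)\intD t'$ and obtain
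\[
\iint\chi\,\rho_j^k\intD\fx\intD t\to w_j\iint\chi(t,\fx)\,\varphi(\fx-t\fz_j)\intD\fx\intD t .
\]
Finally, the components of $\fm-\sum_j\fm(\fz_j)\ell_j$ vanish on $Z$. By Eq.~\eqref{eq_vanish}, $\fu^k-\sum_j\rho_j^k\,\fm(\fz_j)\to0$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_unstable}}\label{pf_unstable}
\begin{proof}
Take the two families of Lemma~\ref{lem_pair}. We have
\[
u_0^\nu(t,\fx)=1+\tfrac12\operatorname{Re}\Big(e^{\mathrm{i}x_1}\int e^{-\mathrm{i}tv_1}\intD\nu\Big).
\]
The integral is analytic in $t$, and its derivative of order $N+1$ at $t=0$ changes when $\nu$ is replaced by $\nu'$. Hence there is a $\chi\in C_c^\infty((0,T)\times X)$ with $|\chi|\le1$ and
\[
\Delta:=\iint\chi\,\big(u_0^\nu-u_0^{\nu'}\big)\intD\fx\intD t>0 .
\]

There is an $\eta>0$ with the following property. If $\eps\le\eta$, then every $\eta\eps^2$-realizable solution with $\sigma\le\eta\eps^2$ and data $\varphi\,\fb$, where $\fb\in\cK$ and $\norm{\fb-\fa_\eps}\le\eta\eps^2$, satisfies
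\[
\Big|\iint\chi\,(u_0-u_0^\nu)\intD\fx\intD t\Big|\le\frac\Delta4 .
\]
Otherwise, counterexamples for $\eta=1/k$ would contradict Lemma~\ref{lem_transport}. We decrease $\eta$ so that the same holds for the second family. For small $\delta$, set
\begin{equation}\label{eq_states}
\eps^2=\frac{(1+\diam\cK)\,\delta}{\eta},\qquad
\fb=(1-\delta)\fa_\eps+\delta\fe,\qquad
\fb'=(1-\delta)\fa'_\eps+\delta\fe .
\end{equation}
Then $\fb,\fb'\in\cK_\delta$ and $\norm{\fb-\fb'}\le C\delta^\kappa$. Each of $\delta$, $\norm{\fb-\fa_\eps}$ and $\norm{\fb'-\fa'_\eps}$ is at most $\eta\eps^2$. If $\lambda=1$, then $\sigma\le\delta$, and we obtain $\iint\chi\,(u_0-u_0')\ge\Delta/2$. This is the assertion with $c=\Delta/(2T)$.

For general $\lambda$, average each solution and its flux over the translations by $(2\pi/\lambda)\mathbb{Z}^d$. This preserves the initial data and Eq.~\eqref{eq_moment}. By convexity it also preserves Eq.~\eqref{eq_admissible}, and it does not increase $\norm{u_0(t)-u_0'(t)}_{L^1}$. Evaluating the averages at $(t/\lambda,\fx/\lambda)$ gives $\delta$-realizable solutions on $(0,T)\times X$. Their data are $\varphi\,\fb$ and $\varphi\,\fb'$, and their scattering coefficient is $\sigma/\lambda\le\delta$. The case $\lambda=1$ now applies.
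\end{proof}

\subsection{Proof of Theorem~\ref{thm_loss}}\label{pf_loss}
\begin{proof}
Fix $\theta$ and a small $\eps$, and put $\mu=\mu^\theta_\eps$ and $\fa=\fM(\mu)$. Suppose that the problem has a $\cC$-valued weak solution $\fu$ on some interval $(0,T)$. Then $(\fu,\fF(\fu))$ is a $0$-realizable solution. By Lemma~\ref{lem_split}(ii), the constant family with value $(\fa,q_\eps^\theta)$ pins $\mu$. Lemma~\ref{lem_transport}, applied to a constant sequence, gives $\fu=\fu^\mu$.

The smooth function $\fu^\mu$ also satisfies $\partial_t\fu^\mu+\nabla_\fx\cdot\fG^\mu=0$ with
\[
\fG^\mu(t,\fx)=\int\varphi(\fx-t\fv)\,\fv\otimes\fm\intD\mu .
\]
Hence $\fF(\fu^\mu)-\fG^\mu$ is divergence-free in $\fx$. It is continuous in $(t,\fx)$, so this remains true at $t=0$. At that time it depends only on $x_1$, and therefore $\fF_1(\varphi\fa)-\varphi\,\bPhi_1(\mu)$ is constant. Comparing the values at $\varphi=\frac32$ and $\varphi=\frac12$, we find
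\[
\fF_1\big(\tfrac32\fa\big)-\fF_1\big(\tfrac12\fa\big)=\bPhi_1(\mu_\eps^\theta).
\]
If the theorem were false, this would hold for all $\theta$ and all small $\eps$. As $\eps\to0$, we have $\fa\to\fu^*$, and $\mu^\theta_\eps\to\nu_\theta$ by Lemma~\ref{lem_pin}. Continuity of $\fF$ would then give
\[
\bPhi_1(\nu_\theta)=\fF_1\big(\tfrac32\fu^*\big)-\fF_1\big(\tfrac12\fu^*\big)\qquad\text{for every }\theta .
\]
This contradicts Eq.~\eqref{eq_polygon}.
\end{proof}

\section{Additional material to Section~\ref{sec_reg}}

\subsection{Proof of Theorem~\ref{thm_tradeoff}}\label{pf_tradeoff}
\begin{proof}
Take the families of Lemma~\ref{lem_pair}, and let $\Delta=\norm{\bPhi(\nu)-\bPhi(\nu')}>0$. By Lemma~\ref{lem_pin}, there is an $\eta>0$ such that, for $\eps\le\eta$ and every probability measure $\mu$,
\[
\norm{\fM(\mu)-\fa_\eps}\le\eta\eps^2\quad\Longrightarrow\quad\norm{\bPhi(\mu)-\bPhi(\nu)}\le\Delta/4 ,
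\]
and likewise for the second family. With this $\eta$, define $\eps$, $\fb$ and $\fb'$ by Eq.~\eqref{eq_states}. Then $\norm{\fb-\fb'}\le C\delta^\kappa$.

Let $\dfc(\fF)\le\delta$. There is a probability measure $\mu$ with $\norm{\fM(\mu)-\fb}\le\delta$ and $\norm{\bPhi(\mu)-\fF(\fb)}\le\delta$. Its moments are within $(1+\diam\cK)\delta=\eta\eps^2$ of $\fa_\eps$. Hence $\norm{\fF(\fb)-\bPhi(\nu)}\le\Delta/4+\delta$, and the same holds for $\fb'$ and $\nu'$. For small $\delta$ we obtain
\[
\norm{\fF(\fb)-\fF(\fb')}\ge\Delta/2-2\delta\ge\Delta/4 .
\]
This proves Eq.~\eqref{eq_gap} and the lower bound on $\Lip(\fF)$.

For the upper bound, let $\chi$ be a smooth probability density on the hyperplane $\{u_0=1\}$ with compact support in $\cK^\circ$. For $0<s<1$, define
\[
\fF(\fu)=\int\fF^{\mathrm M}\big((1-s)\fu+s\mathbf{y}\big)\,\chi(\mathbf{y})\intD\mathbf{y}
=s^{-n}\int_{\cK^\circ}\fF^{\mathrm M}(\mathbf{y})\,\chi\Big(\frac{\mathbf{y}-(1-s)\fu}{s}\Big)\intD\mathbf{y}.
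\]
By the first expression, $\fF(\fu)$ is the flux of a mixture of M$_N$ densities whose moments are within $s\diam\cK$ of $\fu$. Since $\fF^{\mathrm M}$ is bounded, differentiating the second expression gives $\Lip(\fF)\le C/s$. It remains to choose $s=\delta/\diam\cK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_reg}}\label{pf_reg}
\begin{proof}
We begin with two estimates. Let $p_{\max}(\bbeta)=\max_V\bbeta\cdot\fm_\#$. On a spherical cap of radius $c/(1+\norm{\bbeta})$ we have $\bbeta\cdot\fm_\#\ge p_{\max}(\bbeta)-1$. Together with the convexity of $\Lambda$ and $\Lambda(0)=0$, this gives
\begin{equation}\label{eq_log}
\bbeta\cdot\bpsi(\bbeta)\ge\Lambda(\bbeta)\ge p_{\max}(\bbeta)-C\log(2+\norm{\bbeta}).
\end{equation}
Next, let $\bbeta=\bbeta^\gamma(\fw)$ and $\bbeta'=\bbeta^\gamma(\fw')$ for arbitrary $\fw,\fw'\in\RR^n$. Pinsker's inequality states that $\inner{|f-f'|}^2\le2\inner{f\log(f/f')}$ for probability densities. Applying it in both directions and using Eq.~\eqref{eq_reg}, we obtain
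\begin{equation}\label{eq_pinsker}
\begin{aligned}
\inner{|f_\bbeta-f_{\bbeta'}|}^2&\le(\bbeta-\bbeta')\cdot\big(\bpsi(\bbeta)-\bpsi(\bbeta')\big)\\
&=(\bbeta-\bbeta')\cdot(\fw-\fw')-\gamma\norm{\bbeta-\bbeta'}^2\le\frac{\norm{\fw-\fw'}^2}{4\gamma}.
\end{aligned}
\end{equation}
The middle expression is non-negative, so we also have $\gamma\norm{\bbeta-\bbeta'}\le\norm{\fw-\fw'}$.

(i) Let $[1,\fw^\top]^\top\in\cK$. Then $\bbeta\cdot\fw\le p_{\max}(\bbeta)$, and Eqs.~\eqref{eq_reg} and~\eqref{eq_log} give
\[
\gamma\norm{\bbeta}^2\le C\log(2+\norm{\bbeta}).
\]
This first implies $\norm{\bbeta}\le C/\gamma$. Inserting that bound on the right-hand side yields
\begin{equation}\label{eq_defect}
\norm{\fw-\bpsi(\bbeta)}=\gamma\norm{\bbeta}\le C\sqrt{\gamma\log(1/\gamma)} .
\end{equation}
Choosing the measure with density $f_\bbeta$ in Definition~\ref{def_closure} bounds the defect of both fluxes. The Lipschitz bounds follow from Eq.~\eqref{eq_pinsker}, because $\gamma\bbeta^\gamma(\fw)$ is bounded and $1$-Lipschitz on $\cK$.

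(ii) We bring the system into Godunov's form~\cite{Godunov}. For $\fg=[g_0,\bbeta^\top]^\top$, define
\[
H(\fg)=e^{\gamma\norm{\bbeta}^2/2}\inner{e^{\fg\cdot\fm}},\qquad
J_i(\fg)=e^{\gamma\norm{\bbeta}^2/2}\inner{v_i\,e^{\fg\cdot\fm}} .
\]
Since $H=\exp(g_0+\Lambda(\bbeta)+\gamma\norm{\bbeta}^2/2)$, the Hessian of $H$ is positive definite. The map
\[
\fg\mapsto\fu=\nabla H(\fg)=H(\fg)\,[1,(\bpsi(\bbeta)+\gamma\bbeta)^\top]^\top
\]
is a diffeomorphism onto $\{u_0>0\}$. Direct calculation gives $\fg\cdot\fu-H(\fg)=h^\gamma(\fu)$ and $\nabla J_i(\fg)=(\fF^\gamma_{\mathrm{sym}})_i(\fu)$. In the variable $\fg$, the left-hand side of Eq.~\eqref{eq_moment} becomes $\nabla^2H\,\partial_t\fg+\sum_i\nabla^2J_i\,\partial_{x_i}\fg$, which is symmetric hyperbolic. Multiplying Eq.~\eqref{eq_moment} by $\fg=\nabla h^\gamma(\fu)$ gives
\[
\partial_th^\gamma+\sum_i\partial_{x_i}\big(\fg\cdot\nabla J_i-J_i\big)=-\sigma u_0\,\bbeta\cdot\big(\bpsi(\bbeta)+\gamma\bbeta\big).
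\]
The right-hand side is non-positive, because $\bpsi$ is monotone and $\bpsi(0)=0$.

(iii) Let $[1,\fw^\top]^\top\in\cK_s$, and let $\bbeta^0$ be the unregularized multiplier, $\bpsi(\bbeta^0)=\fw$. Then $\bbeta^0\cdot\fw\le(1-s)p_{\max}(\bbeta^0)$. A nonzero polynomial of mean zero has a positive maximum, so $p_{\max}(\bbeta)\ge c\norm{\bbeta}$ by compactness. Equation~\eqref{eq_log} thus gives $s\norm{\bbeta^0}\le C\log(2+\norm{\bbeta^0})$. This implies first $\norm{\bbeta^0}\le Cs^{-2}$, and then
\[
\norm{\bbeta^0}\le Cs^{-1}\log(1/s).
\]
Put $\bbeta=\bbeta^\gamma(\fw)$, and observe that $\bbeta^0=\bbeta^\gamma(\fw+\gamma\bbeta^0)$. By Eq.~\eqref{eq_pinsker},
\[
\inner{|f_\bbeta-f_{\bbeta^0}|}\le\tfrac12\sqrt\gamma\,\norm{\bbeta^0},
\]
which is the upper bound for $\fF^\gamma$. Monotonicity of $\bpsi$ gives $(\bbeta^0-\bbeta)\cdot\gamma\bbeta\ge0$, and hence $\norm{\bbeta}\le\norm{\bbeta^0}$. Therefore $1-e^{-\gamma\norm{\bbeta}^2/2}\le\sqrt\gamma\norm{\bbeta^0}$, and the upper bound also holds for $\fF^\gamma_{\mathrm{grad}}$.

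The factor $e^{-\gamma\norm{\bbeta}^2/2}$ is $\sqrt\gamma$-Lipschitz in $\bbeta$, and so it is $\gamma^{-1/2}$-Lipschitz in $\fw$. Both fluxes therefore satisfy $\Lip(\fF)\le C/\sqrt\gamma$. For $d\ge2$ and $N\ge4$, take $\fb,\fb'\in\cK_s$ from Theorem~\ref{thm_tradeoff} with $\delta=s$. Then
\[
c\le\norm{\fF^{\mathrm M}(\fb)-\fF^{\mathrm M}(\fb')}\le2\sup_{\cK_s}\norm{\fF-\fF^{\mathrm M}}+Cs/\sqrt\gamma ,
\]
which is the lower bound.

(iv) For $\fu\in\cK^\circ$ we have $\fF^\gamma(\fu)=\fF^{\mathrm M}([1,\bpsi(\bbeta)^\top]^\top)$. If $d=1$ or $N\le2$, then $\fF^{\mathrm M}$ is uniformly continuous by Theorem~\ref{thm_low}, and Eq.~\eqref{eq_defect} gives uniform convergence. Otherwise, Corollary~\ref{cor_nn} applies to $\fG=\fF^\gamma$ for every $\gamma>0$.
\end{proof}

\end{document}
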